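# Cross-validation and Akaike's penalty for segmented regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakajima and Ninomiya (2025) showed that AIC for segmented regression should charge 2 for a change-point at which the regression function is continuous and 6 for one at which it jumps. In regular models, cross-validation reproduces the AIC penalty without any such calculation. We show that for Gaussian two-line regression, leave-one-out cross-validation reproduces neither number. For a continuous change-point, its charge converges to a non-degenerate random variable with mean 2, which we identify. For a discontinuous change-point, the charge tends to 0 in probability whenever the number of folds diverges, although its mean tends to 6. Consequently, when the true function is continuous and both the number and the size of the folds diverge, cross-validation selects the discontinuous model with probability tending to one. Yet that model has the larger Kullback–Leibler divergence with probability tending to one. For leave-one-out, the limiting error probability always exceeds 0.600 and approaches one as the change in slope grows. For AIC it is 0.097.

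## 1 Introduction

Segmented regression fits different lines on the two sides of an unknown change-point. If the lines must meet, it is the joinpoint regression of Kim et al. (2000), which is widely used for disease trends. If they may jump, it is the type of model that Jiang et al. (2022) applied to COVID-19 counts. With one change-point, the regression function is

$$
\mu(x;\theta,\tau)=I_{[0,\tau]}(x)(\theta_1^{[1]}+\theta_2^{[1]}x)+I_{(\tau,1]}(x)(\theta_1^{[2]}+\theta_2^{[2]}x). \tag{1}
$$

We call this model D, and its continuous submodel model C.

The two models have different asymptotics. The change-point estimator is asymptotically normal in model C (Feder 1975). In model D it is governed by the maximum of a Brownian motion with drift, both for a small jump (Hansen 2000) and for a continuous true function (Hidalgo et al. 2019). Extending Ninomiya (2015), Nakajima and Ninomiya (2025) derived AIC penalties of 2 and 6 for the two kinds of change-point and used them to decide whether a trend jumps. For (1), their total penalties are 8 and 14. Grønneberg et al. (2026) give a related criterion for step functions.

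Cross-validation appears to make such derivations unnecessary. It is exactly unbiased for the prediction error at the training sample size, and in regular models leave-one-out is asymptotically equivalent to AIC (Stone 1977a). We therefore ask whether it finds the penalties 2 and 6 by itself. The table gives the answer for $V$ folds of size $d$. The variable $\Lambda_d$ is nonnegative and non-degenerate, with mean one.

| Criterion | Limiting penalty, C | Limiting penalty, D | Probability of selecting D when C is true |
|---|---|---|---|
| AIC | 8 | 14 | 0.097 |
| Naive AIC (2 per parameter) | 8 | 10 | 0.600 |
| Cross-validation, $d$ fixed | $6+2\Lambda_d$ | 8 | above 0.600 |
| Cross-validation, $V,d\to\infty$ | 8 | 8 | 1 |

In the last two rows the *expected* penalties still converge to 8 and 14.

Other failures of cross-validation are known. It can be inconsistent when comparing two good procedures (Stone 1977b; Shao 1993; Yang 2007). For one superfluous regular parameter, however, leave-one-out errs just as AIC does, with probability 0.157. Bayle et al. (2025) show that cross-validated comparisons of Lasso fits can give invalid inference. For change-points, Arlot and Celisse (2011) analyze cross-validation for a given segmentation, and Zou et al. (2020) study consistent selection of the number of changes. The closest work is Pein and Shah (2021), who find failures caused by single observations next to large jumps. In our setting the jump is small or absent, and the failure comes from the way the estimated change-point responds to deleting data. Our result for model C is analogous to the inconsistency of the jackknife for the median (Efron 1982), which is also cured by deleting larger groups (Shao and Wu 1989).

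Section 2 gives the setting and basic expansions. Sections 3 and 4 evaluate the cross-validation penalty in models C and D. Section 5 treats selection between them, and Section 6 concludes. Routine proofs are in the Appendix.

## 2 Preparation

Let $y_i=f(x_i)+\epsilon_i$ for $i=1,\ldots,n$, where the $x_i\sim{\rm U}(0,1)$ and $\epsilon_i\sim{\rm N}(0,1)$ are all independent and $f=\mu(\cdot;\theta^*,\tau^*)$. In (1), $\theta$ ranges over a compact set $\Theta\subset\mathbb R^4$ and $\tau$ over $[\tau_-,\tau_+]\subset(0,1)$. The point $\tau^*\in(\tau_-,\tau_+)$ is fixed, and $\theta^*$ stays bounded away from the complement of $\Theta$. Let $\Delta(x)$ be the true right line minus the true left line. We assume one of the following.

**Assumption 1.** $\theta^*$ is fixed and $\Delta(x)=\beta(x-\tau^*)$ with $\beta>0$. In this case put $\gamma=1/3$ and $\delta=n^{-1/3}$.

**Assumption 2.** $\Delta=\delta\Delta_0$, where $\delta\asymp n^{-\gamma}$ for some $\gamma\in(0,1/2)$, and $\Delta_0$ is a fixed affine function with $\Delta_0(\tau^*)\ne0$.

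The sign of $\beta$ is immaterial. Assumption 2 is the small-jump setting in which the penalty 6 was derived, with a polynomial rate. Model C is considered only under Assumption 1. We put
$$h=1/(n\delta^2),\qquad \kappa=\min(\gamma,1-2\gamma)/100.$$

Divide the indices into nonrandom folds $F_1,\ldots,F_V$ of size $d=n/V$, where $V\ge2$. Let $F_0=\emptyset$, and let $I_v$ be the complement of $F_v$. Let $\hat g_v=\mu(\cdot;\hat\theta_v,\hat\tau_v)$ be the least squares fit to the data in $I_v$, with ties resolved by any measurable rule based on those data. Define

$$
{\rm RSS}=\sum_{i=1}^n\{y_i-\hat g_0(x_i)\}^2,\qquad {\rm CV}=\sum_{v=1}^V\sum_{i\in F_v}\{y_i-\hat g_v(x_i)\}^2,\qquad {\rm pen}={\rm CV}-{\rm RSS}.
$$

The loss $\mathcal L=n\int(\hat g_0-f)^2$ is $2n$ times the Kullback–Leibler divergence. Subscripts C and D indicate the model, so that ${\rm AIC}_{\rm C}={\rm RSS}_{\rm C}+8$ and ${\rm AIC}_{\rm D}={\rm RSS}_{\rm D}+14$. With the log-likelihood ratio $\ell_I(g)=\frac12\sum_{i\in I}[\epsilon_i^2-\{y_i-g(x_i)\}^2]$, we have

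$$
{\rm pen}=2\sum_{v=1}^V\{\ell_{F_v}(\hat g_0)-\ell_{F_v}(\hat g_v)\}. \tag{2}
$$

We also write $\ell_I(\theta,\tau)=\ell_I(\mu(\cdot;\theta,\tau))$, $Q_I(\tau)=\ell_I(\theta^*,\tau)$ and $Q=Q_{I_0}$.

Following a convention from random matrix theory, $A\prec B$ means that ${\rm P}(|A|>n^\eta B)=O(n^{-k})$ for all $\eta,k>0$. The weaker $A\lesssim B$ means that this probability tends to zero for every $\eta>0$. Terms so bounded are written $O_\prec(B)$ and $O_\lesssim(B)$. All such bounds are simultaneous in the folds, intervals and parameters involved. Let $N_I(J)$ count the $i\in I$ with $x_i\in J$, and let $\|p\|_J=\sup_J|p|$.

**Lemma 1.** Let $I$ be any of the sets $F_v$ and $I_v$.

(a) For intervals $J\subset[0,1]$ and polynomials $p$ of degree at most two,
$$
\sum_{i\in I,\,x_i\in J}p(x_i)-|I|\int_Jp\prec\|p\|_J(\sqrt{|I||J|}+1),\qquad \sum_{i\in I,\,x_i\in J}\epsilon_ip(x_i)\prec\|p\|_J\sqrt{N_I(J)}.
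$$

(b) If $\theta\in\mathbb R^4$ and $\tau\in[\tau_-,\tau_+]$ satisfy $\ell_{I_v}(\theta,\tau)\ge-O_\prec(1)$, then $\sum_{i\in I_v}\{\mu(x_i;\theta,\tau)-f(x_i)\}^2\prec1$ and
$$
\|\theta-\theta^*\|\prec n^{-1/2},\qquad \tau-\tau^*\prec h\ \text{ in model D},\qquad \tau-\tau^*\prec n^{-1/2}\ \text{ in model C}.
$$
We call parameters that obey these bounds *local*.

(c) For local $\theta,\tau,\tau'$, with $J$ the interval between $\tau$ and $\tau'$,
$$
\ell_I(\theta,\tau')-\ell_I(\theta,\tau)=Q_I(\tau')-Q_I(\tau)+O_\prec\big(\sqrt{N_I(J)/n}\big).
$$

In particular, all the estimators and the maximizers of $Q$ are local. The restriction to $\Theta$ is inactive outside an event of probability $O(n^{-k})$ for every $k$.

Let $X(t)=W(t)-|t|/2$, where $W$ is a two-sided Brownian motion. It has a unique maximizer $\hat t\neq0$, and its maximum $M$ satisfies
$${\rm P}(M\le m)=(1-e^{-m})^2,\qquad {\rm E}[M]=3/2,\qquad {\rm E}|\hat t|=3$$
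(Bhattacharya and Brockwell 1976; Ninomiya 2015). Put
$$
T_I(\tau)=\sum_{i\in I}\Delta(x_i)^2(I_{\{x_i\le\tau\}}-I_{\{x_i\le\tau^*\}}),\qquad A(\tau)=n\int_{\tau^*}^\tau\Delta^2 .
$$
Given the design, $Q_I$ has the law of $X\circ T_I$. On an enlarged probability space we may therefore represent it in this form, with $X$ independent of the design.

Write $T_I(J)$ and $A(J)$ for increments over $J$. Every affine $\Delta$ satisfies $|J|\,\|\Delta\|_J^2\le4\int_J\Delta^2$. If $J$ has local endpoints, then $\|\Delta\|_J\prec\delta$, and Lemma 1(a) gives

$$
T_I(J)-\frac{|I|}{n}A(J)\prec\delta\Big\{\frac{|I|}{n}A(J)\Big\}^{1/2}+\delta^2. \tag{3}
$$

By passing to subsequences, we may treat the cases $V\le n^\kappa$ and $V>n^\kappa$ separately. For the first, let $\psi(x)=\partial\mu(x;\theta,\tau^*)/\partial\theta$ and $\Sigma=\int\psi\psi^{\rm T}$, and define
$$
S_I=(n\Sigma)^{-1/2}\sum_{i\in I}\psi(x_i)\epsilon_i,\quad u_v=\frac n{|I_v|}S_{I_v},\quad \lambda_v(u)=u^{\rm T}S_{F_v}-\frac{\|u\|^2}{2V},\quad t_v=A(\hat\tau_v).
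$$

**Lemma 2.** In model D, the following relations hold up to errors $O_\prec(n^{-25\kappa})$.

(a) With $Q=X\circ T_{I_0}$,
$$2\ell_{I_0}(\hat g_0)=\|u_0\|^2+2M,\qquad \mathcal L=\|u_0\|^2+|t_0|,\qquad X(t_0)=\max Q=M.$$

(b) Let $V\le n^\kappa$. Represent $Q_{F_v}=X_v\circ T_{F_v}$ with independent copies $X_v$ of $X$. Put $Y_v(t)=X_v(t/V)$, $Y_0=0$, and now take $X=\sum_vY_v$. Then, for $v\ge1$ and $v'\ge0$,
$$\ell_{F_v}(\hat g_{v'})=\lambda_v(u_{v'})+Y_v(t_{v'}),\qquad (X-Y_{v'})(t_{v'})=\max(X-Y_{v'}).$$

In model C, the expressions for $\ell_{I_0}(\hat g_0)$, $\mathcal L$ and $\ell_{F_v}(\hat g_{v'})$ hold without the terms $2M$, $|t_0|$ and $Y_v(t_{v'})$.

The sum $\sum_v\|S_{F_v}\|^2$ has mean 4 and variance $O(1/V)$. Direct calculation therefore gives

$$
2\sum_{v=1}^V\{\lambda_v(u_0)-\lambda_v(u_v)\}=\frac{V(2V-1)}{(V-1)^2}\Big(\sum_{v=1}^V\|S_{F_v}\|^2-\frac{\|u_0\|^2}V\Big)\xrightarrow{\rm p}8\qquad(V\to\infty). \tag{4}
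$$

With more folds, errors of this size can no longer be summed, so we separate the coefficients from the change-point. For fixed $\tau$, each model is a linear model with a basis $\phi_\tau$ of dimension $q$. In model C, $q=3$ and $\phi_\tau=(1,x,(x-\tau)_+)^{\rm T}$. In model D, $q=4$ and $\phi_\tau=\partial\mu(x;\theta,\tau)/\partial\theta$. Let $g_{v,\tau}$ be the least squares fit of this linear model on $I_v$.

**Lemma 3.** For local $\tau$, the coefficients of $g_{v,\tau}$ are local. If $V>n^\kappa$, then

$$
{\rm pen}=2q+2\Pi+o_{\rm P}(1),\qquad \Pi=\sum_{v=1}^V\{\ell_{F_v}(g_{v,\hat\tau_0})-\ell_{F_v}(g_{v,\hat\tau_v})\}. \tag{5}
$$

Thus $2\Pi$ is what cross-validation charges for the change-point.

## 3 Cross-validation for continuous segmented regression models

Deleting one observation moves the estimated joinpoint by about $1/n$. On that scale, the derivative of the profile likelihood is a jump process whose noise is as large as its drift. We first construct the limit that describes this response.

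Let $w$ be the residual of $I_{\{x>\tau^*\}}$ after $L^2$ projection on $1$, $x$ and $(x-\tau^*)_+$. Put $c=\int w^2=\tau^*(1-\tau^*)/4$ and $b=\beta c$. Let $U$ be a two-sided compound Poisson process with rate one, ${\rm N}(0,1)$ jumps and $U(0)=0$. Define $a(z)$ as the largest maximizer of
$$
H_z(s)=\int_0^s\{z+U(r)-br\}\,{\rm d}r,
$$
and put $\alpha_z=a(z+\cdot)-a(z)$. The function $a$ is nondecreasing. It is an inverse Lagrangian map for the inviscid Burgers equation, studied for Brownian $U$ by Sinai (1992) and Bertoin (1998). We define the random function $\alpha$, which is $\alpha_z$ at a typical $z$, by the Palm formula

$$
{\rm E}[\Phi(\alpha)]=\frac1b\,{\rm E}\int I_{\{0<a(z)\le1\}}\Phi(\alpha_z)\,{\rm d}z. \tag{6}
$$

**Lemma 4.** Formula (6) defines a probability law, under which $\alpha(\zeta)/\zeta\to1/b$ almost surely as $|\zeta|\to\infty$. There is a constant $C_b$ such that, for all measurable $|\Phi|\le1$ and all $z_1<z_2$,
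$$
\Big|{\rm E}\int_{z_1}^{z_2}\Phi(\alpha_z)\,{\rm d}z-(z_2-z_1){\rm E}[\Phi(\alpha)]\Big|\le C_b(1+|z_1|^{1/2}+|z_2|^{1/2}).
$$

*Proof.* The variable $K=\sup_s\{|U(s)|-b|s|/2\}$ has an exponential tail, and $|a(z)|\le2(|z|+K)/b$. The derivative of $H_z$ changes sign at $a(z)$, and $U(s)=o(|s|)$. Hence $a(z)/z\to1/b$.

Replacing $U$ by $U(r+\cdot)-U(r)$ preserves its law and replaces $a$ by
$$a(\cdot+br-U(r))-r. \tag{7}$$
Let $z(r)=\inf\{z:a(z)>r\}$. Then $|z(0)|\le K$, and by (7), $z(r)-br+U(r)$ has the law of $z(0)$. It follows that ${\rm E}[z(1)-z(0)]=b$, so (6) has total mass one. It also follows that ${\rm E}|z(r)-br|\le{\rm E}[K]+|r|^{1/2}$.

By (7), ${\rm E}\int_{z(r)}^{z(r')}\Phi(\alpha_z)\,{\rm d}z$ depends only on $r'-r$. It is additive and locally bounded, so it equals $b(r'-r){\rm E}[\Phi(\alpha)]$. Taking $r=z_1/b$ and $r'=z_2/b$ completes the proof. ∎

Let $\nu_d$ be the law of $\sum_{i=1}^dw(x_i)\epsilon_i$, which has variance $cd$, and define
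$$
\Lambda_d=\frac\beta d\int\zeta\,\alpha(\zeta)\,\nu_d({\rm d}\zeta).
$$

**Theorem 1.** Suppose that Assumption 1 holds and $V\to\infty$.

(a) If $d\to\infty$, then ${\rm pen}_{\rm C}\xrightarrow{\rm p}8$.

(b) If $d$ is fixed, then $({\rm pen}_{\rm C},\max Q)\xrightarrow{\rm d}(6+2\Lambda_d,M)$, with $\Lambda_d$ and $M$ independent.

*Proof.* For $V\le n^\kappa$, use (2), Lemma 2(b) and (4). From now on let $V>n^\kappa$, so that only $\Pi$ in (5) remains to be evaluated.

*Step 1: derivatives in $\tau$.* Fix an interval $J^*$ centered at $\tau^*$, of length $n^{-1/2+o(1)}$, that contains every $\tau$ used below with probability tending to one. Put
$$
\zeta_v=\sum_{i\in F_v}w(x_i)\epsilon_i,\qquad e_v=n^{-1/6}+dn^{-1/2}+N_{F_v}(J^*)^{1/2}.
$$
Then $\zeta_v\lesssim\sqrt d$, $e_v\le3\sqrt d$ and $\sum_ve_v^2\lesssim n^{1-\kappa}$.

Let $\beta_v(\tau)$ be the coefficient of $(x-\tau)_+$ in $g_{v,\tau}$. Let $G_v$ be the Gram matrix of $\phi_\tau$ on $I_v$, and let $w_{v,\tau}$ be the residual function from regressing $I_{\{x>\tau\}}$ on $\phi_\tau$ over $I_v$. Define
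$$
Z_v(\tau)=\sum_{i\in I_v,\,x_i>\tau}\{y_i-g_{v,\tau}(x_i)\}=\sum_{i\in I_v}w_{v,\tau}(x_i)y_i .
$$
The fit is continuous in $\tau$. Between design points, differentiating the normal equations gives
$$
\partial_\tau g_{v,\tau}=-\beta_v(\tau)w_{v,\tau}-Z_v(\tau)\phi_\tau^{\rm T}G_v^{-1}(0,0,1)^{\rm T}.
$$
By Lemmas 1 and 3, $Z_v\lesssim\sqrt n$. Likewise $\beta_v-\beta$, $g_{v,\tau}-f$ and $w_{v,\tau}-w-(I_{\{x>\tau\}}-I_{\{x>\tau^*\}})$ are uniformly $\lesssim n^{-1/2}$. The last two are affine on each of three intervals. Lemma 1(a) therefore yields

$$
\partial_\tau\ell_{I_v}(g_{v,\tau})=-\beta_v(\tau)Z_v(\tau),\qquad \partial_\tau\ell_{F_v}(g_{v,\tau})=-\beta\zeta_v+O_\lesssim(e_v). \tag{8}
$$

The function $w_{v,\tau}$ is orthogonal to $\phi_\tau$ on $I_v$, and $y-g_{0,\tau}$ is orthogonal to $\phi_\tau$ on $I_0$. Hence

$$
Z_v(\tau)=Z_0(\tau)-\sum_{i\in F_v}w_{v,\tau}(x_i)\{y_i-g_{0,\tau}(x_i)\}=Z_0(\tau)-\zeta_v+O_\lesssim(e_v). \tag{9}
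$$

The function $Z_0$ has derivative $nb+O_\lesssim(\sqrt n)$, and it jumps by $-\epsilon_i+O_\lesssim(n^{-1/2})$ at $x_i$. Let $U_n$ be the step function with $U_n(0)=0$ that jumps by $\epsilon_i$ at $n(x_i-\tau^*)$. We obtain

$$
-Z_0(\tau^*+s/n)=\Xi(s)+U_n(s)-bs,\qquad \Xi(s)-\Xi(s')\lesssim n^{-1/2}(|s-s'|+1), \tag{10}
$$

where $\Xi(0)=-Z_0(\tau^*)=-\sum_iw(x_i)\epsilon_i+O_\lesssim(1)$.

Put $\hat s_v=n(\hat\tau_v-\tau^*)$. By (8), $Z_v$ changes sign at $\hat\tau_v$, so $Z_v(\hat\tau_v)\lesssim1$. Since $U_n(s)-U_n(s')\lesssim|s-s'|^{1/2}+1$, (9) and (10) give $\hat s_v-\hat s_0\lesssim\sqrt d$. Integrating the second formula in (8) and using the Cauchy–Schwarz inequality, we get

$$
\Pi=\frac\beta n\sum_{v=1}^V\zeta_v(\hat s_v-\hat s_0)+o_{\rm P}(1). \tag{11}
$$

*Step 2: randomizing the level of the score.* Let $\xi$ be uniform on $[0,n^{1/3}]$ and independent of everything else. Replace $y_i$ by $y_i-\xi w(x_i)/(nc)$. This shift has Euclidean norm $O(n^{-1/6})$, so it changes the law of the sample by $o(1)$ in total variation. It thus suffices to treat the new sample, for which (8), (9) and (11) remain valid. From now on, $\Xi$ and $U_n$ refer to the old sample, and the other statistics refer to the new one.

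Since $Z_0$ is linear in $y$, the shift adds $\xi+O_\lesssim(n^{-1/6})$ to $-Z_0$. Put $s_*=\Xi(0)/b$ and $z_n=\Xi(s_*)+\xi$. By (8)–(10), the derivative of $(n/\beta)\ell_{I_v}(g_{v,\tau^*+s/n})$ with respect to $s$ is

$$
z_n+\zeta_v+U_n(s)-bs+O_\lesssim(e_v+n^{-1/2}|s-s_*|). \tag{12}
$$

The sign change of $Z_v$ also gives $\hat s_v-s_*\lesssim n^{1/3}+\sqrt d$ and $\hat s_0-s_*\lesssim n^{1/3}$.

*Step 3: $z_n$ is typical.* Let $B=\{x:|x-\tau^*|\le n^{-2/5}\}$. In the old sample, replace each pair with $x_i\in B$ by an independent pair conditioned on $x\notin B$, and call the result $\mathcal O$. It is independent of the pairs that fell in $B$. The number of those pairs is binomial, and ${\rm Bin}(n,p)$ is within $p$ of ${\rm Poisson}(np)$ in total variation (Barbour and Hall 1984). We can therefore construct $U$, independent of $(\mathcal O,\xi)$, that equals $U_n$ on $|s|\le n^{3/5}$ with probability tending to one.

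Let $z^\circ=-\sum_{\mathcal O}w(x)\epsilon$. Then $\Xi(s_*)-z^\circ\lesssim n^{3/10}$ and ${\rm E}|z^\circ|^{1/2}=O(n^{1/4})$. Integrate over $\xi$, and then apply Lemma 4 conditionally on $\mathcal O$. Uniformly in $|\Phi|\le1$, this gives

$$
{\rm E}[\Phi(\alpha_{z_n},\mathcal O)]=n^{-1/3}{\rm E}\int_{z^\circ}^{z^\circ+n^{1/3}}\Phi(\alpha_z,\mathcal O)\,{\rm d}z+o(1)={\rm E}[\Phi(\alpha,\mathcal O)]+o(1), \tag{13}
$$

with $\alpha$ independent of $\mathcal O$.

Moreover, $\max Q$ is within $o_{\rm P}(1)$ of a function of $\mathcal O$. Indeed, by (3) it is attained in $|\tau-\tau^*|\le n^{-1/3}\log n$ with probability tending to one. On this range, the pairs in $B$ contribute $\lesssim n^{-1/10}$ to $Q$, their replacements contribute $\lesssim n^{-1/15}$, and the shift contributes $\lesssim n^{-1/3}$.

*Step 4: conclusion.* Put $\bar e_v=n^{\kappa/4}e_v$. For $z\lesssim\sqrt n$, the first-order condition gives $a(z)-z/b\lesssim n^{1/4}$. Hence, on the smallest interval containing $\hat s_v$ and $a(z_n+\zeta_v\pm\bar e_v)$, the error in (12) is smaller than $\bar e_v$ in absolute value. Strictly ordered derivatives give ordered maximizers. So, with probability tending to one, for all $v$,

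$$
\alpha_{z_n}(\zeta_v-\bar e_v)\le\hat s_v-a(z_n)\le\alpha_{z_n}(\zeta_v+\bar e_v). \tag{14}
$$

We may replace $\hat s_0$ by $a(z_n)$ in (11), because $\sum_v\zeta_v\lesssim\sqrt n$ and $\hat s_0-a(z_n)\lesssim n^{1/3}$.

By (13) and Lemma 4, for each $\eta>0$ we have $|\alpha_{z_n}(\zeta)-\zeta/b|\le\eta|\zeta|+O_{\rm P}(1)$ uniformly in $\zeta$. Also $\sum_v\bar e_v^2=o_{\rm P}(n)$, $\sum_v\zeta_v^2/n\xrightarrow{\rm p}c$ and $\sum_v|\zeta_v|/n=O_{\rm P}(d^{-1/2})$. If $d\to\infty$, then (11) and (14) give $\Pi\xrightarrow{\rm p}\beta c/b=1$. This proves (a).

Now let $d$ be fixed. Only $\lesssim\sqrt n$ folds have a point in $J^*$, and each contributes $\lesssim1/n$. For the other folds, $\bar e_v\to0$. Thus, for any $e>0$, $\Pi$ lies up to $o_{\rm P}(1)$ between the two sums
$$\frac\beta n\sum_v\zeta_v\,\alpha_{z_n}(\zeta_v\pm e\,{\rm sgn}\,\zeta_v).$$
By bracketing, the law of large numbers holds uniformly over functions $\zeta m(\zeta)$ with $m$ monotone on each half-line and $|m(\zeta)|\le k(1+|\zeta|)$, for fixed $k$. The two sums may therefore be replaced by $(\beta/d)\int\zeta\,\alpha_{z_n}(\zeta\pm e\,{\rm sgn}\,\zeta)\,\nu_d({\rm d}\zeta)$. Apply (13) and let $e\downarrow0$. Since $\nu_d$ has no atom away from zero, both bounds tend to $\Lambda_d$. This proves (b). ∎

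The next theorem shows that the charge $2\Lambda_d$ agrees with AIC on average, but not as a random variable.

**Theorem 2.** The variable $\Lambda_d$ is nonnegative and unbounded, and ${\rm E}[\Lambda_d]=1$. For fixed $\tau^*$ and $d$, it tends in probability to 1 as $\beta\to\infty$ and to 0 as $\beta\to0$.

*Proof.* We use the mass transport principle (see Last and Thorisson 2009). For $\zeta>0$ and measurable $\rho\ge0$, the quantity
$$
m(j,k)={\rm E}\int I_{\{j<a(z)\le j+1\}}\,\big|(a(z),a(z+\zeta)]\cap(k,k+1]\big|\,\rho(\alpha_z(\zeta))\,{\rm d}z
$$
depends only on $k-j$, by (7). The identity $\sum_km(0,k)=\sum_jm(j,0)$ and another use of (7) give

$$
b\,{\rm E}[\alpha(\zeta)\rho(\alpha(\zeta))]={\rm E}\int I_{\{a(z)<0\le a(z+\zeta)\}}\rho(\alpha_z(\zeta))\,{\rm d}z. \tag{15}
$$

The set of $z$ on the right has length $\zeta$, so ${\rm E}[\alpha(\zeta)]=\zeta/b$. Negative $\zeta$ is treated in the same way. Thus ${\rm E}[\Lambda_d]=1$. Nonnegativity follows from the monotonicity of $\alpha$.

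Fix $L\ge1$. With positive probability, the only jump of $U$ in $[-4L,4L]$ is at some $r\in(0,1)$ and has size $y>4bL$. Then, for all $z$ and all $|s-r|\le L$,
$$H_z(s+2L)+H_z(s-2L)-2H_z(s)\ge yL-4bL^2>0.$$
So $a$ avoids $[r-L,r+L]$, and (15) gives ${\rm P}(\alpha(1)\ge2L)>0$. Since $\Lambda_d\ge(\beta/d)\alpha(1)\int_{[1,\infty)}\zeta\,{\rm d}\nu_d$, it is unbounded.

Let $b\to\infty$. If $r\in(0,1)$ is not a jump time of $U$, then eventually $a(br+\zeta)=r+\{U(r)+\zeta\}/b$. Hence ${\rm P}(b\alpha(\zeta)=\zeta)\to1$ by (6). The variable $b\alpha(\zeta)/\zeta$ is nonnegative with mean one, so it tends to one in $L^1$. Dominated convergence gives ${\rm E}|\Lambda_d-1|\to0$.

Finally let $b\to0$, and put $L=b^{-3/2}$. Let $p_b$ be the probability that the range of $a$ meets $[-L,L]$. Every $s$ in that range satisfies $\int_0^R\{U(s+r)-U(s-r)\}\,{\rm d}r\le bR^2$ for all $R>0$. Since $bL^{1/2}\to0$, Donsker's theorem and the compactness of $[-1,1]$ give
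$$
\limsup_{b\to0} p_b\le{\rm P}\Big(\text{for some }|s|\le1,\ \int_0^R\{W(s+r)-W(s-r)\}\,{\rm d}r\le0\text{ for all }R>0\Big).
$$
This probability is zero. For $s=0$, the integral divided by $R^{3/2}$ has upper limit $+\infty$ as $R\to\infty$, by scaling and the zero–one law. Changing $s$ alters the integral by $o(R^{3/2})$.

Markov's inequality and (15) with $\rho=I_{[0,L]}$ now give
$${\rm P}(b|\alpha(\zeta)|>\eta)\le|\zeta|/(bL)+|\zeta|p_b/\eta\to0.$$
By monotonicity, the part of $\Lambda_d$ coming from $|\zeta|\le k$ tends to zero in probability. The remainder has mean $(cd)^{-1}\int_{|\zeta|>k}\zeta^2\,{\rm d}\nu_d$, which is small for large $k$. ∎

## 4 Cross-validation for discontinuous segmented regression models

In model D, the likelihood has so sharp a peak in $\tau$ that deleting a small fold hardly moves it. To quantify this, put
$$L_s=\sup_{u\le s}X(u)-X(s),\qquad R_t=\sup_{u\ge t}X(u)-X(t).$$
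The drift of $X$ in either direction is at least $-1/2$, so each of these variables stochastically dominates a standard exponential. Let $s<t$, and let $G$ be any function of the increments of $X$ outside $(s,t)$. Independence of increments gives

$$
{\rm P}\big(|X(t)-X(s)+G|\le e,\ L_s\le y,\ R_t\le y\big)\le ey^2/\sqrt{t-s}. \tag{16}
$$

This implies the following form of a classical property of Brownian maxima.

**Lemma 5.** For each $\eta\in(0,1/2)$, there is almost surely a $c_0>0$ such that $M-X(t)\ge c_0(|t-\hat t|^{1/2+\eta}+|t-\hat t|)$ for all $t$.

**Theorem 3.** Suppose that Assumption 1 or 2 holds and $V\to\infty$. Then
$$
{\rm pen}_{\rm D}\xrightarrow{\rm p}8,\qquad\text{whereas}\qquad{\rm E}[{\rm pen}_{\rm D}]\to14 .
$$
Under Assumption 1, also ${\rm E}[{\rm pen}_{\rm C}]\to8$.

*Proof. Step 1: $V\le n^\kappa$.* By (2), Lemma 2(b) and (4), it suffices to show that $\sum_v\{Y_v(t_0)-Y_v(t_v)\}=o_{\rm P}(1)$. Take $\eta=1/40$. The variables
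$$\sup_{|s|\le1,\ t\ne s}\frac{|X_v(t)-X_v(s)|}{|t-s|^{1/2-\eta}+|t-s|}$$
are finite, so they have Gaussian tails by Borell's inequality. Their maximum $K_V$ is therefore $O_{\rm P}(\sqrt{\log V})$. Put $\rho_v=|t_v-\hat t|$. On the event $|\hat t|\le V$, Lemmas 2(b) and 5 give
$$
c_0(\rho_v^{1/2+\eta}+\rho_v)\le K_V\{(\rho_v/V)^{1/2-\eta}+\rho_v/V\}+O_\prec(n^{-25\kappa}).
$$
If $\rho_v>V^{-4}$, the ratio of the right side to the left is at most
$$c_0^{-1}\{K_VV^{-1/2+9\eta}+K_V/V+O_\prec(V^3n^{-25\kappa})\}=o_{\rm P}(1).$$
Hence $\max_{v\ge0}\rho_v\le V^{-4}$ with probability tending to one. The sum in question is then at most $4K_VV^{1-5(1/2-\eta)}=o_{\rm P}(1)$ in absolute value.

*Step 2: $V>n^\kappa$, locating the estimators.* By (5), we must show that $\Pi=o_{\rm P}(1)$. Write $Q=X\circ T$ with $T=T_{I_0}$, and let $\tau^\circ$ maximize $Q$. The local jumps of $T$ are $\prec\delta^2$, so $M-Q(\tau^\circ)\lesssim\delta$. Lemma 5 implies

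$$
|t-\hat t|^{1/2}\lesssim M-X(t)\qquad\text{whenever }|t-\hat t|\ge\delta^2. \tag{17}
$$

Thus $T(\tau^\circ)-\hat t\lesssim\delta^2$, and $A(\tau^\circ)=\hat t+o_{\rm P}(1)$ by (3). Since $\hat t\ne0$, we have $\delta\lesssim|\Delta(\tau^\circ)|$ under either assumption.

Let $J_v$ be the interval between $\tau^\circ$ and $\hat\tau_v$, and put $k_v=n|J_v|+1$. We have $\ell_{I_v}(\hat\theta_v,\hat\tau_v)\ge\ell_{I_v}(\hat\theta_v,\tau^\circ)$. Apply Lemma 1(c) to $I_v$ and Lemma 1(a) to $F_v$, and use $n^{-1/2}=\delta\sqrt h$. This gives

$$
0\le Q(\tau^\circ)-Q(\hat\tau_v)\lesssim\delta\sqrt{hk_v}+\delta\sqrt{N_{F_v}(J_v)}\lesssim\delta\sqrt{k_v}(\sqrt h+V^{-1/2})+\delta. \tag{18}
$$

Suppose that $k_v>n^\eta$ for a fixed $\eta>0$. Since $A(J_v)\ge n|J_v|\Delta(\tau^\circ)^2/4$, (3) gives $\delta^2k_v\lesssim T(J_v)$. Then (17) gives $\delta\sqrt{k_v}\lesssim Q(\tau^\circ)-Q(\hat\tau_v)$. This contradicts (18), because $h$ and $1/V$ are polynomially small. Hence the smallest interval $J^\circ$ containing $\tau^\circ$ and all the $\hat\tau_v$ satisfies
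$$n|J^\circ|+N_{I_0}(J^\circ)\lesssim1.$$

*Step 3: $V>n^\kappa$, excluding near ties.* Fix $\eta>0$. Suppose that some $\tau\in J^\circ$ splits the sample differently from $\tau^\circ$ and satisfies $Q(\tau^\circ)-Q(\tau)\le\delta n^{-5\eta}$. Choose a design point $x_i$ that the two splits assign differently. The maxima of $Q$ over $[\tau_-,x_i)$ and over $[x_i,\tau_+]$ then differ by at most $\delta n^{-5\eta}$. By Step 2, outside an event of vanishing probability, we also have
$$
|x_i-\tau^*|\le n^\eta h,\qquad|\Delta(x_i)|\ge\delta n^{-\eta},\qquad \max(L_{T(x_i-)},R_{T(x_i)})\le\delta n^\eta .
$$
Given the design, (16) bounds the probability of all this by $\delta^2n^{-2\eta}$ for each $i$. With probability tending to one, at most $3n^\eta\delta^{-2}$ design points satisfy the first condition. The probability that such a $\tau$ exists therefore tends to zero.

If $F_v$ has no point in $J^\circ$, which includes the case $v=0$, then (18) gives $Q(\tau^\circ)-Q(\hat\tau_v)\lesssim\delta\sqrt h$. Taking $\eta$ small, we conclude that all these $\hat\tau_v$ split the full sample exactly as $\tau^\circ$ does. Their terms in $\Pi$ vanish.

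Only $\lesssim1$ folds remain. For each of them, $g_{v,\hat\tau_0}$ and $g_{v,\hat\tau_v}$ differ through the reassignment of $\lesssim1$ observations. By the normal equations, their coefficients differ by $\lesssim1/n$. In the corresponding term of $\Pi$, the points outside $J^\circ$ contribute $\lesssim n^{-1/2}$, and the points inside contribute $\lesssim\delta$. Hence $\Pi\lesssim\delta$.

*Step 4: expectations.* By Lemma 2(a), $t_0-\hat t\xrightarrow{\rm p}0$. Outside an event of probability $O(n^{-k})$ for every $k$, the errors in that lemma are bounded by a sequence tending to zero. There $|t_0|$ is bounded by $\sup\{|t|:X(t)\ge-1\}$, which is integrable. The exceptional event contributes nothing in the limit, because $\mathcal L=O(n)$ by compactness and $0\le2\ell_{I_0}(\hat g_0)\le\sum_i\epsilon_i^2$.

Since ${\rm E}\|u_0\|^2=4$, both ${\rm E}[\mathcal L]$ and ${\rm E}[2\ell_{I_0}(\hat g_0)]$ tend to $r$, where $r=7$ in model D and $r=4$ in model C. Applying this also to training samples of size $n-d$ gives, for any $V\ge2$,

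$$
{\rm E}[{\rm RSS}]=n-r+o(1),\qquad{\rm E}[{\rm CV}]=n+\frac{V}{V-1}\,r+o(1). \tag{19}
$$

This completes the proof. ∎

The whole penalty of 6 for the change-point is thus carried by samples whose probability tends to zero.

## 5 Selection between continuous and discontinuous models

Under Assumption 1, both models contain the truth. Lemma 2(a) gives

$$
{\rm RSS}_{\rm C}-{\rm RSS}_{\rm D}=2\max Q+o_{\rm P}(1),\qquad\mathcal L_{\rm D}-\mathcal L_{\rm C}\xrightarrow{\rm d}|\hat t|>0. \tag{20}
$$

So model D gives the worse fitted distribution with probability tending to one. AIC selects it with limiting probability ${\rm P}(M>3)=2e^{-3}-e^{-6}\approx0.097$. The naive AIC selects it with limiting probability ${\rm P}(M>1)=2e^{-1}-e^{-2}\approx0.600$.

**Theorem 4.** Under Assumption 1, ${\rm E}[{\rm CV}_{\rm D}-{\rm CV}_{\rm C}]=3V/(V-1)+o(1)$, so cross-validation favors model C on average. Nevertheless, the probability $\pi_n={\rm P}({\rm CV}_{\rm D}<{\rm CV}_{\rm C})$ behaves as follows.

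(a) If $V\to\infty$ and $d\to\infty$, then ${\rm CV}_{\rm D}-{\rm CV}_{\rm C}\xrightarrow{\rm d}-2M$ and $\pi_n\to1$.

(b) If $d$ is fixed, then ${\rm CV}_{\rm D}-{\rm CV}_{\rm C}\xrightarrow{\rm d}2(1-M-\Lambda_d)$ with $M$ and $\Lambda_d$ independent, and
$$\pi_n\to{\rm P}(M+\Lambda_d>1)>2e^{-1}-e^{-2}.$$
This limit tends to $2e^{-1}-e^{-2}$ as $\beta\to0$ and to 1 as $\beta\to\infty$.

(c) If $V$ is fixed, then ${\rm CV}_{\rm D}-{\rm CV}_{\rm C}\xrightarrow{\rm d}-2\Gamma_V$, where $\Gamma_V=\sum_{v=1}^VY_v(\arg\max(X-Y_v))$ in the notation of Lemma 2(b). Thus $\liminf_n\pi_n\ge{\rm P}(\Gamma_V>0)$. This bound depends only on $V$ and tends to 1 as $V\to\infty$.

*Proof.* The expectation follows from (19). Parts (a) and (b) follow from (20) and Theorems 1–3, since $M$ has a positive density on $(0,\infty)$.

For (c), apply Lemma 2(b) to ${\rm CV}=\sum_i\epsilon_i^2-2\sum_v\ell_{F_v}(\hat g_v)$. The terms $\lambda_v(u_v)$ cancel between the two models. Each $X-Y_v$ has a unique maximizer, from which $t_v$ differs by $o_{\rm P}(1)$. This gives the limit $-2\Gamma_V$. Finally, Step 1 of the proof of Theorem 3, applied to the exact maximizers, shows that $\Gamma_V-M\xrightarrow{\rm p}0$ as $V\to\infty$. ∎

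## 6 Summary and discussion

Cross-validation with many folds has the expected penalty that Nakajima and Ninomiya (2025) derived, but its penalty in a typical sample is different. For a joinpoint, leave-one-out charges a random amount, even though the estimator is asymptotically normal. Larger folds remove that randomness. For a discontinuous change-point, the charge vanishes whenever the number of folds diverges.

Taken together, these facts lead an unbiased risk estimate to select the worse of two correctly specified models with probability tending to one. For leave-one-out, the error becomes nearly certain when the change in slope is large relative to the noise. The analytic penalty of 6 therefore cannot be replaced by cross-validation with many folds when deciding whether a trend jumps.

The results are proved for one change-point, a uniform design and Gaussian errors. They give no rates of convergence, and we have not evaluated ${\rm P}(\Gamma_V>0)$ numerically for the common choices $V=5$ and $V=10$. With several joinpoints, the responses to a deletion are coupled, so Theorem 1(b) would need a multivariate version of $a$. That extension and the generalized linear case remain open.

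## Appendix

### Proof of Lemma 1

(a) For $p=1$, the first bound follows from Bernstein's inequality on a grid of mesh $1/n$ and monotonicity in $J$. The second follows from the Gaussian tail bound given the design, since intervals pick out only $O(n^2)$ subsets. Summation by parts extends both bounds to general $p$, whose total variation on $J$ is at most $4\|p\|_J$.

(b) The vector of values of $\mu-f$ on $I_v$ lies in one of $O(n)$ subspaces of dimension at most six, determined by the design. The projections of the noise on these subspaces are all $\prec1$. This bounds the sum of squares. Restricting that sum to $[0,\tau_-]$ and $(\tau_+,1]$ and using (a) bounds $\theta-\theta^*$.

On the interval $J$ between $\tau$ and $\tau^*$, we then have $\sum_{i\in I_v,\,x_i\in J}\Delta(x_i)^2\prec1$. If $n|J|\ge n^\eta$, then (a) and $|J|\,\|\Delta\|_J^2\le4\int_J\Delta^2$ give $n\int_J\Delta^2\prec1$. This integral is of order $n|J|^3$ under Assumption 1 and $n\delta^2|J|$ under Assumption 2. Hence $|J|\prec h$. In model C, continuity gives $\Delta(\tau)\prec n^{-1/2}$.

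(c) Each $x_i\in J$ contributes $\epsilon_ip(x_i)+O_\prec(\delta n^{-1/2})$ to the error, where $p$ is a single affine function of size $\prec n^{-1/2}$. Now use (a) and $N_I(J)\prec\delta^{-2}$. ∎

### Proof of Lemma 2

Put $\omega=n^{-50\kappa}$, so that $\sqrt h+\sqrt\delta=O(\omega)$, and write $u=(n\Sigma)^{1/2}(\theta-\theta^*)$. For local parameters, Lemma 1(a) and (c) give
$$
\ell_I(\theta,\tau)=u^{\rm T}S_I-\frac{|I|}{2n}\|u\|^2+Q_I(\tau)+O_\prec(\omega).
$$
In model C we have $Q_I(\tau)\prec n^{-1/4}$, and every local $\theta$ is admissible because its two lines cross at a local $\tau$. Comparing with $u=u_v$ shows that, in both models, the fitted value of $u$ is $u_v+O_\prec(\sqrt\omega)$.

In model D, (3) and the modulus of continuity of Brownian motion give, for local $\tau$, $Q=X\circ A+O_\prec(\omega)$ in (a) and $Q_{F_v}=Y_v\circ A+O_\prec(\omega)$ in (b). The maximizers of $X$ and $X-Y_v$ have exponential tails, so their preimages under $A$ are local. Comparing $\hat\tau_v$, or a maximizer of $Q$, with these preimages gives the statements about maxima. The errors are $O_\prec(\omega)$ in (a) and $O_\prec(V\omega)$ in (b). Substitution gives the expressions for the likelihoods.

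Finally, $\hat g_0-f-\psi^{\rm T}(\hat\theta_0-\theta^*)$ equals $\pm\Delta+O_\prec(n^{-1/2})$ between $\tau^*$ and $\hat\tau_0$, and vanishes elsewhere. The cross term in $\mathcal L$ is $\prec nh\delta n^{-1/2}=\sqrt h$. In model C, moreover, $t_0\prec n^{-1/2}$. This gives the expressions for $\mathcal L$. ∎

### Proof of Lemma 3

For local $\tau$, the linear model contains a function with $\ell_{I_v}\prec1$. It is $\mu(\cdot;\theta^*,\tau)$ in model D and $f+\beta\{(x-\tau)_+-(x-\tau^*)_+\}$ in model C. So Lemma 1(b) applies to $g_{v,\tau}$.

Now take $\tau=\hat\tau_0$. Let $G_v$ and $G_v'$ be the Gram matrices of $\phi_\tau$ on $I_v$ and $F_v$. Put $\Omega=\int\phi_{\tau^*}\phi_{\tau^*}^{\rm T}$ and $m_v=\sum_{i\in F_v}\phi_\tau(x_i)\{y_i-g_{0,\tau}(x_i)\}$. The normal equations give $g_{0,\tau}-g_{v,\tau}=\phi_\tau^{\rm T}G_v^{-1}m_v$. Hence, uniformly in $v$,
$$
\ell_{F_v}(g_{0,\tau})-\ell_{F_v}(g_{v,\tau})=m_v^{\rm T}\Big(G_v^{-1}+\frac12G_v^{-1}G_v'G_v^{-1}\Big)m_v=\frac{1+o_{\rm P}(1)}n\,m_v^{\rm T}\Omega^{-1}m_v .
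$$
Let $m_v^*=\sum_{i\in F_v}\phi_{\tau^*}(x_i)\epsilon_i$. Then $\sum_v\|m_v-m_v^*\|^2\prec d+nh$. The term $d$ comes from the Cauchy–Schwarz inequality and $\sum_i(g_{0,\tau}-f)^2(x_i)\prec1$. The term $nh$ comes from Lemma 1(a) applied to $\phi_\tau-\phi_{\tau^*}$. Since $V>n^\kappa$, this sum is $o_{\rm P}(n)$.

Finally, $n^{-1}\sum_vm_v^{*{\rm T}}\Omega^{-1}m_v^*$ has mean $q$ and variance $O(1/V)$. Combining these facts with (2) gives (5). ∎

### Proof of Lemma 5

Let $r=2^{-k}$. Suppose that $M-X(t)\le r^{1/2+\eta}$ for some $t$ with $2r\le|t-\hat t|\le4r$. Some cell $[jr,(j+1)r]$ lies between $t$ and $\hat t$, and the suprema of $X$ on its two sides differ by at most $r^{1/2+\eta}$. For all large $k$, this cell lies in $[-k,k]$, and Lévy's modulus of continuity gives $\max(L_{jr},R_{(j+1)r})\le r^{1/2-\eta/4}$.

By (16), the probability that some cell in $[-k,k]$ has these properties is at most $2kr^{\eta/2}$, which is summable in $k$. The Borel–Cantelli lemma gives the required bound near $\hat t$. Elsewhere it follows from continuity, the uniqueness of $\hat t$, and $X(t)/|t|\to-1/2$. ∎
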